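# Exact decidability horizons for nested metric temporal logic over finite timed words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Metric Temporal Logic (NMTL), introduced by Bozzelli, Murano and Peron, expresses timing requirements on recursive programs. They proved that its future fragment is undecidable over finite timed words, by a reduction that uses an unbounded amount of time. We determine how much time undecidability needs. We consider the pointwise semantics, integer constants, and finite words whose timestamps are at most a fixed $T$. Satisfiability of future NMTL, and model checking of visibly pushdown timed automata against it, are in EXPTIME for $T\le1$, $\mathbf F_{\omega^\omega}$-complete for $1<T\le2$, and undecidable for $T>2$.

More generally, allow all nonsingular intervals on all modalities, and allow future punctual constraints with positive delays from a fixed set whose two least elements are $d<d'$. Then the two thresholds are exactly $d$ and $\min(2d,d')$. If punctual past constraints with these delays are allowed too, both problems are undecidable for every $T>d$. The intermediate range is decided through a context-free version of the Post embedding problem.

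## 1 Introduction

Model checking compares the behaviours of a system with a specification, typically written in a temporal logic. For a recursive program, the specification may have to relate calls to their returns. The logic CaRet [1] does this with modalities that follow *abstract paths*, which skip nested calls, and *caller paths*, which list the calls on the stack. The corresponding automata are the visibly pushdown automata (VPA) [3].

**Metric requirements on recursive programs.** Bozzelli, Murano and Peron [5] combined CaRet with Metric Temporal Logic (MTL) to obtain NMTL. For its fragment $\mathsf{NMITL}_{(0,\infty)}$, whose intervals are one-sided, they proved EXPTIME-completeness of satisfiability and of model checking for visibly pushdown timed automata (VPTA).

They also proved that future NMTL is undecidable over finite words. Future MTL is decidable there [16], even with nonsingular past modalities [14]. Their reduction copies counter values with the punctual modality "exactly one time unit later" and uses the stack to exclude copying errors. It spends a time unit on each machine step. Similarly, a stack makes language inclusion undecidable even for one-clock specifications [10].

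**Time-bounded verification.** A standard remedy for undecidability is to bound the duration of behaviours while leaving the number of events unbounded. Ouaknine, Rabinovich and Worrell [15] showed that, without a stack, this makes first-order metric logic decidable and MTL EXPSPACE-complete. This suggests asking whether the undecidability theorem of [5] survives a time bound, and how small the bound can be.

**Our contribution.** The theorem holds for every bound greater than two, and fails at two. To explain this number, we fix the set $D$ of positive delays permitted in punctual constraints. Other intervals and the guards of the automaton are unrestricted. Let $d<d'$ be the two least elements of $D$, with missing elements read as $\infty$. Table 1 gives the classification.

**Table 1.** Satisfiability and VPTA model checking over finite words with timestamps at most $T$, for fixed $D$ and $T$.

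| Horizon | Punctual future modalities | Punctual future and past modalities |
|---|---|---|
| $T\le d$ | EXPTIME-complete | EXPTIME-complete |
| $d<T\le\min(2d,d')$ | $\mathbf F_{\omega^\omega}$-complete | undecidable |
| $T>\min(2d,d')$ | undecidable | undecidable |

The thresholds are the two least elements of the additive semigroup generated by $D$. Between them the first logic is decidable but not multiply recursive. Above the second, model checking is undecidable already for clock-free VPA and one fixed future MTL formula. To our knowledge, neither threshold has been identified before.

Several ingredients come from earlier work. Punctual modalities enforce subword embeddings as in [16], and matching calls with returns rules out insertions as in [5]. We compare time units by their fractional parts as in [15]. That a nonsingular interval needs only the extreme events of each time unit goes back to [2], and the interplay of stack order and time order was exploited in [8]. The Post embedding problem is due to Chambart and Schnoebelen [6].

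The proofs of two lemmas are given in the Appendix.

## 2 Preliminaries

We write $x^R$ for the reverse of a word $x$, and $x\sqsubseteq y$ when $x$ is a scattered subword of $y$. The fractional part of a real $t$ is $\mathrm{fr}(t)$.

A *timed word* is a nonempty finite sequence $(P_0,\tau_0)\cdots(P_n,\tau_n)$ with real timestamps $0\le\tau_0\le\dots\le\tau_n$. Each $P_i$ is a set of propositions containing exactly one of $\mathit{call}$, $\mathit{ret}$ and $\mathit{int}$. The word is *$T$-bounded* if $\tau_n\le T$. An *instant* is a maximal set of positions with the same timestamp. The *skeleton* of the word is $P_0\cdots P_n$ with the first position of each instant marked.

**Abstract paths and caller paths.** Calls and returns are matched like brackets, and some may remain unmatched. The *body* of a matched call is the factor strictly between it and its return.

The abstract successor of a call is its matching return, if there is one. For any other position $i$ it is $i+1$, provided that $i+1$ exists and is not a return. Following abstract successors partitions the positions into *maximal abstract paths* (MAPs). Every body is a union of MAPs. The *callers* of $i$ are the calls $j<i$ that are unmatched or are matched after $i$.

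**Automata.** A VPTA is a nondeterministic pushdown automaton that pushes one symbol at each call, pops one at each return, and ignores the stack at internal positions. On the empty stack, a return reads a bottom symbol. The automaton has finitely many clocks, all zero at time $0$. A transition tests clocks for membership in intervals with integer endpoints and then resets some of them. Acceptance is by final state. A VPA is a VPTA without clocks.

**The logic.** NMTL has five modalities. Each modality $\mathsf M$ assigns a sequence $\pi_{\mathsf M}(i)$ to a position $i$:

- for $\mathsf U^{\mathsf g}$, all later positions, and for $\mathsf U^{\mathsf a}$, the later positions on the MAP of $i$, in increasing order;
- for $\mathsf S^{\mathsf g}$, all earlier positions, and for $\mathsf S^{\mathsf a}$, the earlier positions on the MAP of $i$, in decreasing order;
- for $\mathsf S^{\mathsf c}$, the callers of $i$, in decreasing order.

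Formulas are built from propositions by Boolean connectives and the rule $\theta=\psi_1\,\mathsf M_I\,\psi_2$. Here $I$ is a nonempty interval with endpoints in $\mathbb N\cup\{\infty\}$.

A *candidate* of $i$ for $\theta$ is a position $j$ of $\pi_{\mathsf M}(i)$ that satisfies $\psi_2$ and is preceded in this sequence only by positions satisfying $\psi_1$. It is a *witness* if $|\tau_j-\tau_i|\in I$. The formula $\theta$ holds at $i$ iff $i$ has a witness. These are the strict modalities of [5]. A word is a model of a formula if the formula holds at position $0$.

We omit the interval $[0,\infty)$ and use the abbreviations
$$\bigcirc^{\mathit{dir}}\psi=\bot\,\mathsf U^{\mathit{dir}}\psi,\qquad \Diamond_I\psi=\top\,\mathsf U^{\mathsf g}_I\psi,\qquad \Diamond^-_I\psi=\top\,\mathsf S^{\mathsf g}_I\psi,\qquad \Box\psi=\psi\wedge\neg\Diamond\neg\psi .$$
Future NMTL uses only $\mathsf U^{\mathsf g}$ and $\mathsf U^{\mathsf a}$, and future MTL only $\mathsf U^{\mathsf g}$. We write $|\varphi|$ for the number of subformulas of $\varphi$.

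A formula is *qualitative* if its intervals are among $[0,\infty)$, $(0,\infty)$ and $[0,0]$. Its truth depends only on the skeleton.

**Lemma 1.** *Given a qualitative formula $\Phi$, one can construct in exponential time a context-free grammar for the skeletons of its models.*

*Proof.* Replace each $\psi_1\mathsf M_{[0,0]}\psi_2$ by the equivalent formula
$$(\psi_1\,\mathsf M\,\psi_2)\wedge\neg\big((\neg\psi_2)\,\mathsf M_{(0,\infty)}\,\psi_2\big).$$
The result is in $\mathsf{NMITL}_{(0,\infty)}$. By [5, Lemma 1 and Theorem 4], it translates in exponential time into an equivalent VPTA with $O(|\Phi|)$ clocks and no constant other than $0$. A pushdown automaton reading the skeleton simulates this VPTA by storing in its state which clocks are zero. ∎

**Complexity.** The class $\mathbf F_{\omega^\omega}$ [17] consists of the problems solvable in time $F_{\omega^\omega}(p(n))$, where $F_{\omega^\omega}$ is the hyper-Ackermannian function and $p$ is multiply recursive. It is closed under complement and elementary reductions. Its complete problems are not multiply recursive, and hence not primitive recursive.

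## 3 Context-free Post embedding

An instance of the *regular Post embedding problem* (PEP) consists of morphisms $u,v:\Sigma^*\to\Gamma^*$ and a finite automaton for a language $R\subseteq\Sigma^*$. It asks whether $u(\sigma)\sqsubseteq v(\sigma)$ for some $\sigma\in R$. Equivalently, it asks whether a given rational relation contains a pair $(x,y)$ with $x\sqsubseteq y$.

**Theorem 1** ([6, 7, 12, 18])**.** *PEP is $\mathbf F_{\omega^\omega}$-complete.*

We need a variant in which both words come from one derivation tree.

**Theorem 2.** *The following problem is in $\mathbf F_{\omega^\omega}$: given a context-free grammar for $L\subseteq\Gamma^*\#\Gamma^*$, where $\#\notin\Gamma$, decide whether some $x\#y\in L$ satisfies $x\sqsubseteq y$.*

*Proof.* We give an elementary reduction to PEP in two steps.

*Removing the side branches.* Assume that $L\neq\emptyset$ and that the grammar is in Chomsky normal form without useless nonterminals. Each nonterminal then generates either only words containing $\#$, in which case we call it *central*, or only words without $\#$. The rules for a central $A$ have the forms $A\to\#$, $A\to BA'$ and $A\to A'B$, with $A'$ central and $B$ not central.

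The set ${\uparrow}L(B)$ of superwords and the set ${\downarrow}L(B)$ of subwords of words generated by $B$ are regular. Automata for them can be computed in elementary time [4, 9, 13].

Construct a two-tape automaton that starts at the axiom and moves between central nonterminals:

- for $A\to BA'$, it goes from $A$ to $A'$ reading any word of ${\uparrow}L(B)$ on the first tape;
- for $A\to A'B$, it goes from $A$ to $A'$ reading the reverse of any word of ${\downarrow}L(B)$ on the second tape;
- for $A\to\#$, it may accept at $A$.

Let $\rho$ be the accepted relation. If $x\#y\in L$, then $(x,y^R)\in\rho$. If $(x',z)\in\rho$, then some $x\#y\in L$ has $x\sqsubseteq x'$ and $z^R\sqsubseteq y$. So the instance is positive iff
$$x\sqsubseteq z^R\quad\text{for some }(x,z)\in\rho. \tag{1}$$

*Removing the reversal.* Normalize the automaton so that each transition reads at most one letter in total. For a state $q$, let $\rho_q^-$ be the relation read from the initial state to $q$, and $\rho_q^+$ the relation read from $q$ to acceptance. We claim that (1) holds iff there are $q$, $(x_1,z_1)\in\rho_q^-$ and $(x_2,z_2)\in\rho_q^+$ with
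$$x_1\sqsubseteq z_2^R\quad\text{and}\quad x_2\sqsubseteq z_1^R. \tag{2}$$

Condition (2) gives $x_1x_2\sqsubseteq(z_1z_2)^R$, which is (1).

Conversely, fix an accepting run on $(x,z)$ and an embedding $h$ of $x$ into $z^R$. Number letters from $1$, and put $h(0)=0$ and $h(|x|+1)=|z|+1$. At each point of the run, let $k$ count the letters of $x$ already read and $l$ the letters of $z$ not yet read. Take the first point at which $l<h(k+1)$. It exists because $l=0$ at the end.

At this point $h(k)\le l$. This is clear at the start of the run. Otherwise the last transition either increased $k$, in which case $l\ge h(k)$, or decreased $l$, in which case $l\ge h(k+1)-1\ge h(k)$. Cutting the run here gives (2), which proves the claim.

For each $q$, the relation
$$\big\{(x_1,z_2^R)\ :\ (x_1,z_1)\in\rho_q^-,\ (x_2,z_2)\in\rho_q^+,\ x_2^R\sqsubseteq z_1\text{ for some }z_1,x_2\big\}$$
is the composition of $\rho_q^-$, the superword relation and the reversal of $\rho_q^+$. It is therefore rational, with an automaton computable in polynomial time. By the claim, (1) holds iff the union of these relations is a positive instance of PEP. ∎

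## 4 Time-bounded Nested Metric Temporal Logic

Let $D$ be a set of positive integers. The fragment $\mathsf{NMTL}[D]$ consists of the formulas whose singular intervals are of the form $[e,e]$ with $e\in D\cup\{0\}$. In $\mathsf{NMTL}^{\to}[D]$, those with $e>0$ may occur only on until modalities. Both fragments are closed under negation and contain CaRet.

For a fixed real $T>0$ we consider two problems.

- *$T$-bounded satisfiability:* does a given formula have a $T$-bounded model?
- *$T$-bounded visibly model checking:* is every $T$-bounded word accepted by a given VPTA a model of a given formula?

**Theorem 3.** *Fix $D$ and $T>0$. Let $d<d'$ be the two least elements of $D$, with missing elements read as $\infty$. For $\mathsf{NMTL}^{\to}[D]$, both problems are*

1. *EXPTIME-complete if $T\le d$;*
2. *$\mathbf F_{\omega^\omega}$-complete if $d<T\le\min(2d,d')$;*
3. *undecidable if $T>\min(2d,d')$.*

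*The lower bounds in 2 and 3 hold already for future formulas. For $\mathsf{NMTL}[D]$, both problems are EXPTIME-complete if $T\le d$ and undecidable otherwise.*

Taking all positive integers for $D$ gives the answer for the logic in [5, Theorem 6].

**Corollary 1.** *For future NMTL, both problems are in EXPTIME if $T\le1$, $\mathbf F_{\omega^\omega}$-complete if $1<T\le2$, and undecidable if $T>2$.*

This section proves the upper bounds, and Section 5 the lower bounds.

### 4.1 Decision procedures

We temporarily allow *time tests* $\mathit{now}_I$, which hold at $i$ iff $\tau_i\in I$. The next lemma, proved in Appendix A, reduces model checking of $\mathcal A$ against $\varphi$ to unsatisfiability of $\varphi_{\mathcal A}\wedge\neg\varphi$.

**Lemma 2.** *Given a VPTA $\mathcal A$, one can construct in polynomial time a formula $\varphi_{\mathcal A}$, with time tests and fresh propositions but no singular intervals, whose models project exactly onto the words accepted by $\mathcal A$.*

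Put $N=\lceil T\rceil$. If $T$ is not an integer, a formula has a $T$-bounded model iff it has one with all timestamps below $N$. Indeed, the map $t\mapsto\lfloor t\rfloor+\mathrm{fr}(T)\,\mathrm{fr}(t)$ preserves all comparisons of timestamps, and of their differences, with integers. In that case we add the conjunct $\Box\,\mathit{now}_{[0,N)}$.

It thus suffices to decide $N$-bounded satisfiability of a formula $\varphi$ with time tests in two cases:

- **Case I:** $N\le d$ and $\varphi\in\mathsf{NMTL}[D]$.
- **Case II:** $d<N\le\min(2d,d')$ and $\varphi\in\mathsf{NMTL}^{\to}[D]$.

We label each position with a set of subformulas of $\varphi$, writing $[\psi]$ for the proposition "$\psi$ is a label". From now on, candidates and witnesses for $\theta=\psi_1\mathsf M_I\psi_2$ are computed from the labels $[\psi_1]$ and $[\psi_2]$.

**Cells.** *Cell* $a$ consists of the positions $i$ with $\lfloor\tau_i\rfloor=a$. Let $C_\theta(i,b)$ be the set of fractional parts of the timestamps of the candidates of $i$ in cell $b$. As $i$ advances within a cell, its candidates in another cell can only move backwards. The following lemma, proved in Appendix B, makes this precise.

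**Lemma 3.** *Let $i<i'$ lie in cell $a$, let $b\ne a$, and suppose that $C=C_\theta(i,b)$ and $C'=C_\theta(i',b)$ are nonempty. Then $\min C'\le\min C$ and $\max C'\le\max C$. If $\mathsf M\ne\mathsf S^{\mathsf c}$, then either $i$ and $i'$ have the same candidates in cell $b$, or $\max C'\le\min C$.*

**Grids.** Let $m=2(N+1)^2|\varphi|+1$. A *grid* is a sequence $0=f_0<\dots<f_{m-1}<1$. Its *zones* are the points $n+f_k$ in $[0,N]$, with $n\in\mathbb N$, and the open intervals between consecutive such points.

We number the zones $0,\dots,2mN$ from left to right, so that the even zones are the points. Adding $1$ to a time adds $2m$ to its zone. The *rank* of zone $z$ is $z\bmod 2m$. The zones of two times determine the order of their fractional parts, unless they have the same odd rank.

A position $i$ is *separated* if its rank is even, or if the following holds: for every $\theta$ and every cell $b$ other than its own, neither its earliest nor its latest candidate in cell $b$ has the same rank as $i$.

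**Lemma 4.** *Every labelled $N$-bounded word has a grid for which all positions are separated.*

*Proof.* Fix $\theta$ and cells $a\ne b$. For each $i$ in cell $a$ with $C_\theta(i,b)\ne\emptyset$, put $p_i=\mathrm{fr}(\tau_i)$ and $q_i=\min C_\theta(i,b)$. Let $J_i$ be the closed interval with endpoints $p_i$ and $q_i$.

For $i<i'$ we have $p_i\le p_{i'}$ and, by Lemma 3, $q_i\ge q_{i'}$. Hence neither of $J_i$ and $J_{i'}$ lies strictly to the left of the other. Finitely many pairwise intersecting intervals have a common point. Put such a point in the grid. Then $p_i$ and $q_i$ never lie in the same open zone.

Do the same with $\max$ in place of $\min$, and for all $\theta,a,b$. This uses at most $m-1$ points besides $0$. Add arbitrary points to reach $m$. ∎

**Decorated words.** A *decorated word* carries at each position a set of labels and a declared zone number, the latter as a proposition. Its zones are *correct* if, for some grid, every timestamp lies in its declared zone.

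The qualitative formula $[\psi_1]\,\mathsf M\,([\psi_2]\wedge z)$ says that there is a candidate in zone $z$. Boolean combinations of these formulas give the zones of the earliest and latest candidates in each cell. In particular, separation is expressible by a qualitative formula of polynomial size.

Call $i$ *critical* for $\theta=\psi_1\mathsf M_{[e,e]}\psi_2$, where $e>0$, if its zone $z$ is odd and it has a candidate in zone $z+2me$ or $z-2me$. This is also qualitatively expressible. For all other intervals, no position is critical.

**Lemma 5.** *For each temporal subformula $\theta$ there is a qualitative formula $\mathit{eval}_\theta$, computable in polynomial time, with the following property. If the zones are correct and $i$ is separated and not critical for $\theta$, then $\mathit{eval}_\theta$ holds at $i$ iff $i$ has a witness for $\theta$.*

*Proof.* We take a disjunction over the zone $z$ of $i$ and the cell $b$ of the witness.

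If $b$ is the cell of $i$, the distance to a candidate is $0$ or lies in $(0,1)$. The interval $I$ either contains $(0,1)$ or is disjoint from it. The modalities $\mathsf M_{[0,0]}$ and $\mathsf M_{(0,\infty)}$, with the candidate restricted to cell $b$, detect the two possibilities.

Let $b$ be another cell, and let $I$ be nonsingular. The candidates in cell $b$ span less than one time unit, whereas $I$ has length at least one. So if any of them is a witness, the earliest or the latest one is. By separation, the zones determine how the fractional parts of these two compare with $\mathrm{fr}(\tau_i)$. Hence they determine whether the two distances are in $I$.

Finally, let $b$ be another cell and $I=[e,e]$. For $e=0$ there is no witness in cell $b$. For $e>0$, a witness must lie in zone $z\pm2me$. If $z$ is even, every candidate there is a witness. If $z$ is odd, there is no such candidate, since $i$ is not critical. ∎

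**Critical positions.** A critical position requires two open zones that differ by a translation of length $e$. Both lie in $(0,N)$, so $e<N$. In Case I there are therefore no critical positions.

In Case II, $e<d'$ forces $e=d$. The modality is an until, and the zone of the critical position lies in $(0,N-d)\subseteq(0,d)$. Call a position of cell $a+d$ a *$\theta$-target* if it is a candidate of some position of cell $a$ that is critical for $\theta$. If $\mathsf M=\mathsf U^{\mathit{dir}}$, this is expressed by the qualitative formula
$$[\psi_2]\wedge\bigvee_a\Big(\mathit{cell}_{a+d}\wedge\big([\psi_1]\,\mathsf S^{\mathit{dir}}\,(\mathit{critical}_\theta\wedge\mathit{cell}_a)\big)\Big),$$
where $\mathit{cell}_a$ is the disjunction of the zones of cell $a$.

**Lemma 6.** *Suppose that the zones are correct and all positions are separated. A position $i$ critical for $\theta$ has a witness iff some $\theta$-target has timestamp $\tau_i+d$.*

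*Proof.* Let $a$ be the cell of $i$, and let $b=a+d$. Some candidate in cell $b$ has the same odd rank as $i$, but the earliest and the latest do not. Hence
$$\min C_\theta(i,b)<\mathrm{fr}(\tau_i)<\max C_\theta(i,b).$$
Suppose that two critical positions $i_1<i_2$ of cell $a$ had different candidates in cell $b$. Lemma 3 would give
$$\max C_\theta(i_2,b)\le\min C_\theta(i_1,b)<\mathrm{fr}(\tau_{i_1})\le\mathrm{fr}(\tau_{i_2})<\max C_\theta(i_2,b),$$
which is impossible. So the $\theta$-targets in cell $b$ are exactly the candidates of $i$ in that cell. ∎

Now let $\Phi$ be a qualitative formula stating the following.

1. Each position has exactly one zone, and zone numbers never decrease. Consecutive positions of one instant have the same zone. Consecutive positions with the same even zone belong to one instant.
2. The labels respect propositions and Boolean connectives. Time tests are evaluated from the zone. Position $0$ is labelled $\varphi$.
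3. Every position is separated.
4. At every position not critical for $\theta$, we have $[\theta]\leftrightarrow\mathit{eval}_\theta$.
5. Fresh propositions mark the critical positions and the targets of each $\theta$.

Since $N$ is fixed, $\Phi$ is computable in polynomial time. A model of $\Phi$ is *faithful* if its zones are correct and
$$i\text{ is labelled }\theta\iff\text{some }\theta\text{-target has timestamp }\tau_i+d \tag{3}$$
whenever $i$ is critical for $\theta$.

**Proposition 1.** *The formula $\varphi$ has an $N$-bounded model iff $\Phi$ has a faithful model.*

*Proof.* Label an $N$-bounded model of $\varphi$ with the true subformulas, and take its zones from the grid of Lemma 4. Lemmas 5 and 6 give condition 4 and equivalence (3). The other conditions hold by construction.

Conversely, a faithful model is $N$-bounded. By Lemmas 5 and 6, each of its positions is labelled with a temporal subformula iff it has a witness for it. By induction on subformulas, the labels are exactly the true subformulas. ∎

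We can now establish the upper bounds.

**Theorem 4.** *$N$-bounded satisfiability is in EXPTIME in Case I and in $\mathbf F_{\omega^\omega}$ in Case II.*

*Proof.* By condition 1, any model of $\Phi$ can be retimed so that its zones are correct, without changing its skeleton. In Case I this makes it faithful. So it suffices to test the grammar of Lemma 1 for emptiness.

Consider Case II. Let $\Theta$ be the set of temporal subformulas with interval $[d,d]$. An instant in an odd zone is *early* if its zone number is below $2md$, and *late* otherwise. A nondeterministic finite transducer maps the skeleton of a model of $\Phi$ to a word $x\#y$ as follows.

- For each early instant, in zone $z$, it guesses a set $S\subseteq\Theta$. It checks that each position of the instant that is critical for some $\theta$ is labelled $\theta$ iff $\theta\in S$. If $S\neq\emptyset$, it appends $(z,S)$ to $x$.
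- For each late instant, in zone $z+2md$, it appends $(z,S)$ to $y$, where $S$ is the set of those $\theta$ for which the instant contains a $\theta$-target.

By Lemma 1, the set $L$ of outputs is context-free, and a grammar for it is computable in exponential time. We claim that $\Phi$ has a faithful model iff some $x\#y\in L$ satisfies $x\sqsubseteq y$.

Given a faithful model, guess for an early instant at time $t$ the set $S$ of those $\theta$ that have a target at time $t+d$. By (3), the checks succeed. If $S\ne\emptyset$, there is a late instant at time $t+d$, and it produces the same letter. Translation by $d$ therefore embeds $x$ into $y$.

Conversely, fix a skeleton, an output $x\#y$ and an embedding of $x$ into $y$. Choose any grid, and assign times to the instants as follows.

- An instant in an even zone receives the corresponding point.
- The late instants receive strictly increasing times in their zones.
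- An early instant listed in $x$ receives the time of its image minus $d$. These times are strictly increasing, and they lie in the right zones because letters record zones.
- The remaining early instants are inserted in order into their open zones. We avoid the finitely many times $t$ for which $t+d$ is the time of a late instant.

The resulting word has the given skeleton, so it satisfies $\Phi$, and its zones are correct. For an early instant at time $t$, the guessed set is exactly the set of those $\theta$ with a target at time $t+d$. All critical positions belong to early instants, so (3) holds.

This proves the claim, and Theorem 2 completes the proof. ∎

## 5 Lower bounds

Both problems are EXPTIME-hard for every $T$. They are hard for CaRet and clock-free automata ([1]; see the proof of [5, Theorem 4]), where all timestamps can be set to $0$. The remaining bounds of Theorem 3 follow from the next result.

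**Theorem 5.** *Let $d$ be a positive integer. Both $T$-bounded problems are*

- *(a) $\mathbf F_{\omega^\omega}$-hard for future formulas of $\mathsf{NMTL}[\{d\}]$, if $T>d$;*
- *(b) undecidable for future formulas of $\mathsf{NMTL}[\{d\}]$, if $T>2d$;*
- *(c) undecidable for future formulas of $\mathsf{NMTL}[\{d,d'\}]$, if $d'$ is an integer with $d<d'<2d$ and $T>d'$;*
- *(d) undecidable for $\mathsf{NMTL}[\{d\}]$, if $T>d$.*

*For model checking, it suffices to use VPA and formulas with only global modalities, and in (b)–(d) the formula can be fixed. For satisfiability, the only additional modality needed is $\bigcirc^{\mathsf a}$.*

If $T>\min(2d,d')$, then either (b) applies, or $d'<T\le2d$ and (c) applies. So Theorems 4 and 5 together give Theorem 3.

We prove (a) by reduction from PEP, where we may assume $\varepsilon\notin R$. For (b)–(d) we use Post's correspondence problem (PCP): given $u,v:\Sigma^*\to\{0,1\}^*$, is $u(\sigma)=v(\sigma)$ for some nonempty $\sigma$?

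Each reduction constructs a VPA $\mathcal V$ and a formula $\chi$. The instance will be positive iff $\mathcal V$ accepts a $T$-bounded model of $\chi$, that is, iff model checking of $\mathcal V$ against $\neg\chi$ fails. Every word of $\mathcal V$ will start with a call matched by its last position. As explained in Appendix A, the runs on such words are described by an untimed formula using $\Box$, $\bigcirc^{\mathsf g}$ and $\bigcirc^{\mathsf a}$. Its conjunction with $\chi$ gives the reduction to satisfiability.

**Tracks and links.** A *track* is a family of propositions indexed by an alphabet $\Gamma$, of which at most one holds at each position. Reading these propositions from left to right *spells* a word over $\Gamma$. We use tracks $s^k$ and $t^k$ for $1\le k\le4$, and the formulas
$$\mathit{strict}=\Box\neg\Diamond_{[0,0]}\top,\qquad \mathit{link}_k(e)=\bigwedge_{a\in\Gamma}\Box\big(s^k_a\to\Diamond_{[e,e]}\,t^k_a\big).$$
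They have two properties.

- **(L1)** If $\mathit{strict}\wedge\mathit{link}_k(e)$ holds, the word on $s^k$ is a subword of the word on $t^k$. Translation by $e$ is an embedding.
- **(L2)** Suppose that $s^k$ is confined to a factor $X$, that $t^k$ is confined to a later factor $Y$, and that the first word embeds in the second. Any strictly increasing timing of $X$ in an open interval $J$ extends to a strictly increasing timing of $Y$ in $J+e$ satisfying $\mathit{link}_k(e)$. One fixes the images of the embedding and places the other positions by density. Likewise, one may time $Y$ first and then $X$.

For $\sigma=i_1\cdots i_n$ with $n\ge1$, a *$\sigma$-frame* is a pair of factors $A,A'$ of the following form:

- $A$ contains, for $k=1,\dots,n$, a call followed by internal positions carrying a text determined by $i_k$;
- $A'$ contains, for $k=n,\dots,1$, internal positions carrying a second text determined by $i_k$, followed by the return matching the $k$-th call.

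A VPA checks a frame by guessing the indices and keeping them on its stack. It marks the first symbol it pushes, so that it can accept exactly when this symbol is popped. Below, $0<\eta<1/2$ is small enough for all timestamps to be at most $T$.

**Proof of (a).** The automaton accepts the words $A\,B\,B'\,A'$ of the following form, for $\sigma\in R$ and $y\in\Gamma^*$:

- $A,A'$ is a $\sigma$-frame, where $A$ spells $u(\sigma)$ on $s^1$ and $A'$ spells $v(\sigma)^R$ on $t^2$;
- $B$ consists of calls spelling $y^R$ on $s^2$, and $B'$ of their matching returns, spelling $y$ on $t^1$.

Let $\chi=\mathit{strict}\wedge\mathit{link}_1(d)\wedge\mathit{link}_2(d)$. By (L1), an accepted model of $\chi$ yields $u(\sigma)\sqsubseteq y$ and $y^R\sqsubseteq v(\sigma)^R$. Hence $\sigma$ solves the PEP instance.

Conversely, given a solution $\sigma$, take $y=u(\sigma)$. By (L2), we satisfy $\chi$ with $A,B,B',A'$ timed respectively in
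$$(0,\eta),\qquad(\eta,2\eta),\qquad(d,d+\eta),\qquad(d+\eta,d+2\eta).$$

**Proof of (b).** We use the classical encoding of PCP by palindromes (see, for example, [11]), with $\Gamma=\{0,1,\#\}$. The automaton accepts the words $X\,Y\,Z$ of the following form:

- $X$ consists of calls spelling a nonempty word $x$ on $s^1$, and $Z$ of their matching returns, spelling $x^R$ on $t^2$;
- $Y$ is a $\sigma$-frame with one internal position in the middle, and spells $y=u(\sigma)\,\#\,v(\sigma)^R$ on both $t^1$ and $s^2$.

Take $\chi$ as in (a). An accepted model yields $x\sqsubseteq y\sqsubseteq x^R$. The lengths must be equal, so $x=y=x^R$. Thus $y$ is a palindrome with a single $\#$, which means that $u(\sigma)=v(\sigma)$.

Conversely, given a solution, take $x=y$. Apply (L2) twice to time $X,Y,Z$ in $(0,\eta)$, $(d,d+\eta)$ and $(2d,2d+\eta)$.

**Proof of (c).** Here the horizon need not accommodate two consecutive delays. Instead, we use each delay to impose one embedding on the same word $\sigma$. The automaton accepts the words $A\,B\,C\,C'\,B'\,A'$ of the following form:

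- $A,A'$ is a $\sigma$-frame, where $A$ spells $u(\sigma)$ on $s^1$ and $v(\sigma)$ on $s^3$, while $A'$ spells $v(\sigma)^R$ on $t^2$ and $u(\sigma)^R$ on $t^4$;
- $B$ consists of calls spelling $y^R$ on $s^2$, and $B'$ of their returns, spelling $y$ on $t^1$;
- $C$ consists of calls spelling $(y')^R$ on $s^4$, and $C'$ of their returns, spelling $y'$ on $t^3$.

Let
$$\chi=\mathit{strict}\wedge\mathit{link}_1(d')\wedge\mathit{link}_2(d')\wedge\mathit{link}_3(d)\wedge\mathit{link}_4(d).$$
By (L1), an accepted model yields
$$u(\sigma)\sqsubseteq y\sqsubseteq v(\sigma)\sqsubseteq y'\sqsubseteq u(\sigma),$$
so $\sigma$ solves the PCP instance.

Conversely, given a solution, take $y=y'=u(\sigma)$ and put $\delta=d'-d$. First time $A$ and $A'$. Then use (L2) to time $B'$ and $C'$ from $A$, and $B$ and $C$ from $A'$, in these intervals:

| $A$ | $B$ | $C$ | $C'$ | $B'$ | $A'$ |
|---|---|---|---|---|---|
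| $(0,\eta)$ | $(\eta,2\eta)$ | $(\delta+\eta,\delta+2\eta)$ | $(d,d+\eta)$ | $(d',d'+\eta)$ | $(d'+\eta,d'+2\eta)$ |

Each of the four inner factors takes part in exactly one link, so the choices do not conflict. The intervals are disjoint and in the required order, because $1\le\delta\le d-1$ and $2\eta<1$.

**Proof of (d).** Use the construction of (a) with $R=\Sigma^+$. For $k=1,2$, add the conjunct
$$\bigwedge_{a\in\Gamma}\Box\big(t^k_a\to\Diamond^-_{[d,d]}\,s^k_a\big).$$
Both embeddings now hold in both directions, so $u(\sigma)=y=v(\sigma)$. Conversely, for a PCP solution the embeddings used in (a) are bijections, so the same timing satisfies the new conjuncts.

In (b)–(d) the alphabet $\Gamma$ is fixed, so $\chi$ does not depend on the instance. This completes the proof of Theorem 5. ∎

## 6 Conclusions

We have located the time horizon at which future NMTL becomes undecidable over finite words. It is twice the least permitted positive punctual delay, or the second least such delay if that is smaller. Between the least delay and this horizon, including the horizon itself, the problems have the complexity of Post embedding.

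The case $D=\emptyset$ shows that NMTL without singular intervals is EXPTIME-complete for each fixed horizon. The authors of [5] ask about this fragment without a time bound, which we do not address. Our undecidability proof between the two thresholds uses the punctual *global* since. We have not classified that range when the only punctual past modalities are the abstract and caller ones.

## Appendix

### A Proof of Lemma 2

Introduce one proposition for each transition of $\mathcal A$. The formula $\varphi_{\mathcal A}$ requires the following.

1. Each position carries exactly one transition, which reads the letter at that position.
2. The first transition leaves an initial state, consecutive transitions agree on their common state, and the last enters a final state. This uses $\Box$ and $\bigcirc^{\mathsf g}$.
3. The symbol pushed at a matched call is the symbol popped at its return. This uses $\Box$ and $\bigcirc^{\mathsf a}$.
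4. An unmatched return, recognized by $\mathit{ret}\wedge\neg(\bot\,\mathsf S^{\mathsf a}\,\top)$, reads the bottom symbol.
5. The guard of each transition holds.

For condition 5, let $r$ be the disjunction of the transitions that reset a given clock, and let $J$ be an unbounded interval. The value of this clock when the guard is tested belongs to $J$ iff
$$\big((\neg r)\,\mathsf S^{\mathsf g}_J\,r\big)\vee\big(\neg\Diamond^- r\wedge\mathit{now}_J\big)$$
holds. Every guard is a Boolean combination of such tests. Conditions 1–5 say exactly that the transitions form an accepting run. ∎

For the automata of Section 5 there are no guards. We also replace condition 4 by $\mathit{call}\wedge\bigcirc^{\mathsf a}\neg\bigcirc^{\mathsf g}\top$, which says that position $0$ is a call matched by the last position and so excludes unmatched returns. The resulting formula uses only $\Box$, $\bigcirc^{\mathsf g}$ and $\bigcirc^{\mathsf a}$.

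### B Proof of Lemma 3

Let $\pi$ and $\pi'$ be the parts of $\pi_{\mathsf M}(i)$ and $\pi_{\mathsf M}(i')$ that lie in cell $b$. Since $C$ and $C'$ are nonempty, $[\psi_1]$ holds along both paths before they reach that cell. The candidates in cell $b$ are therefore determined by $\pi$ and $\pi'$ alone.

*Global modalities, or abstract modalities with $i$ and $i'$ on one MAP.* Then $\pi=\pi'$, so the candidates coincide.

*Abstract modalities with $i$ and $i'$ on different MAPs.* Both MAPs meet cells $a$ and $b$. Let $p,p+1$ be the consecutive positions at the boundary of cell $a$ on the side of cell $b$. Each of the two MAPs has a step $(k,l)$ with $k\le p<l$. Such a step is either $(p,p+1)$ or a call with its matching return.

The two steps have no common endpoint, and matched pairs do not cross. So one step lies strictly inside the other, and the outer step is a matched pair. The whole inner MAP lies in the body of that pair.

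If $b>a$, the positions of the outer MAP in cell $a$ precede the inner MAP, and its positions in cell $b$ follow the inner MAP. As $i<i'$, the outer MAP is that of $i$.

If $b<a$, the positions of the outer MAP in cell $a$ follow the inner MAP, and its positions in cell $b$ precede the inner MAP. The outer MAP is then that of $i'$.

In both cases every position of $\pi'$ precedes every position of $\pi$. Hence $\max C'\le\min C$, which also gives the two inequalities.

*The caller modality.* Here $b<a$. A caller of $i'$ in cell $b$ is also a caller of $i$. If a caller of $i$ is still a caller of $i'$, so are all earlier callers of $i$. Hence $\pi'$ is a suffix of the decreasing sequence $\pi$.

The latest candidate of $i$ in cell $b$ is the first $[\psi_2]$-position of $\pi$, and similarly for $i'$ and $\pi'$. This gives $\max C'\le\max C$.

Let $j$ be the earliest candidate of $i$ in cell $b$. If $j$ belongs to $\pi'$, it is also a candidate of $i'$. Otherwise every position of $\pi'$ is smaller than $j$. In either case $\min C'\le\min C$. ∎
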